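# A Short Proof of the Theory-to-Practice Gap for Neural Networks and Neural Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grohs, Lanthaler and Trautner bounded the rate at which members of ReLU approximation spaces can be recovered in $L^p$ from point samples. This note gives a short, self-contained proof of their theorem for all parameters. It rests on one counting inequality and on the duplication of neurons in a tent function. We also reprove their results for Deep Operator Networks and integral-kernel neural operators, under weaker hypotheses. There the hard instances are explicit networks of fixed size, and no reduction to the finite-dimensional theorem is needed.

## 1. Introduction

A function may be very close to a small neural network and still be hard to learn. The first property concerns the number of parameters that describe the function, and the second the number of samples that identify it. For ReLU networks these two numbers can be far apart.

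**The Theory-to-Practice Gap.** Grohs and Voigtlaender [8] considered the functions on $[0,1]^d$ that networks with $n$ bounded weights and depth at most $\ell^*$ approximate to accuracy $n^{-\alpha}$. They showed that the best sampling rate $\beta_*$ stays bounded as $\alpha\to\infty$, both in $L^2$ and in $L^\infty$. Berner, Grohs and Voigtlaender [2] proved that $N$ samples leave an $L^p$ error of order at least $N^{-1/p-1/d}$ on networks of a fixed architecture. Their method was recently adapted to $\tanh$ networks in finite precision [7]. The main theorem of Grohs, Lanthaler and Trautner [6] states that on the classes of [8]

$$\beta_*\le \frac1p+\frac1d\cdot\frac{\alpha}{\alpha+\lfloor \ell^*/2\rfloor}.$$

All these proofs hide a bump between the sample points, and so does ours. The proof in [6] gives the bump a random center and sign, estimates the probability of a void, and uses a symmetry of the conditioned law. It imports two results from [8]: the construction of the bumps (Lemma 3.4 there), which is the source of the exponent, and the passage from deterministic to randomized methods (Lemma 2.3 there). The proof in [2] averages over signed bumps on a grid.

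**Operator Learning.** Approximation spaces for neural operators were introduced in [9]; see [3] for a survey. For DeepONets and integral-kernel neural operators, [6] proves $\beta_*\le 1/p$ in Bochner norms and $\beta_*=0$ in the uniform norm. That proof converts an operator algorithm into a finite-dimensional one by conditional expectation. It therefore needs an embedding between approximation spaces, and an encoder whose law dominates a multiple of Lebesgue measure on a cube. The encoder comes from the contraction mapping theorem and, for neural operators, from a universal approximation theorem in $W^{1,\infty}$.

The present note makes the following simplifications.

- Randomized methods are handled by one inequality that is affine in the number of samples. It replaces the void estimate, the random signs, the conditioning and the reduction lemma.
- The exponent $\lfloor\ell^*/2\rfloor$ is derived in a few lines: every pair of layers can be run $m$ times in parallel.
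- For operators, the same counting inequality is applied directly on the input space. The encoder only has to keep points apart along a $d$-dimensional subspace, which $d$ linear functionals or $d$ averaged neurons achieve. None of the four tools named in the previous paragraph is used.

### 1.1 Overview

Section 2 recalls the finite-dimensional setting and states the main result, Theorem 2.1. Its entire proof is in Section 2.4. Section 3 treats operators, with a general criterion in Proposition 3.4 and its two applications in Theorems 3.5 and 3.7. Section 4 concludes.

### 1.2 Notation

We write $\sigma(t)=\max\{t,0\}$ and apply $\sigma$ to vectors componentwise. Balls and diameters in $\mathbb R^d$ refer to the norm $|x|_1=\sum_i|x_i|$. The supremum norm is $\|\cdot\|_\infty$. Constants implied by $\lesssim$ and $\gtrsim$ are positive and do not depend on the number of samples $N$.

## 2. The gap in finite dimension

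### 2.1 ReLU networks and their approximation spaces

A **network of depth $L$** is a map $T_L\circ\sigma\circ T_{L-1}\circ\cdots\circ\sigma\circ T_1$ with affine $T_j$. Its **weights** are the nonzero entries of the matrices and bias vectors of the $T_j$.

Fix a non-decreasing $\ell:\mathbb N\to\mathbb N\cup\{\infty\}$ and put $\ell^*=\sup_n\ell(n)$. Let $\Sigma^\ell_{d,n}$ consist of the networks $\mathbb R^d\to\mathbb R$ of depth at most $\ell(n)$ with at most $n$ weights, all in $[-1,1]$.

More generally, let $0\in\Sigma_1\subset\Sigma_2\subset\cdots$ be sets of continuous maps on a common domain. For $\alpha>0$, the **unit ball of the approximation space** is

$$U^\alpha(\Sigma)=\Big\{f\text{ continuous}:\ \|f\|_\infty\le1,\ \ \inf_{\psi\in\Sigma_n}\|f-\psi\|_\infty\le n^{-\alpha}\ \text{ for all }n\Big\}.$$

The choice $\Sigma_n=\Sigma^\ell_{d,n}$ gives the ball $U^{\alpha,\infty}_\ell(\mathbb R^d)$ of [6, 8]. As in [8], we obtain members of these balls from the implication

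$$f\in\Sigma_{n_0}\ \text{ and }\ \|f\|_\infty\le n_0^{-\alpha}\quad\Longrightarrow\quad f\in U^\alpha(\Sigma).\tag{2.1}$$

To see this, approximate $f$ by $0$ for $n<n_0$ and by itself for $n\ge n_0$.

### 2.2 Sample complexity

Let $U$ be a set of maps, regarded as elements of a normed space $V$. A **randomized method using $N$ samples** is a family of maps $A_\omega:U\to V$ indexed by a probability space. For each $\omega$, the output $A_\omega(f)$ depends only on the values of $f$ at $\mathsf N(\omega)$ points, which may depend on $\omega$. We require $\mathbb E\,\mathsf N\le N$, and that $\mathsf N$ and the errors $\|f-A_\omega(f)\|_V$ be measurable in $\omega$. This includes all deterministic and randomized methods considered in [6]. The **optimal error** and **optimal order** are

$$e_N(U,V)=\inf_A\,\sup_{f\in U}\mathbb E\|f-A_\omega(f)\|_V,\qquad \beta_*(U,V)=\sup\{\beta\ge0:\ e_N(U,V)\lesssim N^{-\beta}\}.$$

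### 2.3 Theory-to-practice gap

**Theorem 2.1** ([6, Section 2.4]). *Let $p\in[1,\infty]$, $d\in\mathbb N$, $\alpha>0$ and $\ell^*\ge3$. Let $U$ be the set of restrictions to $[0,1]^d$ of functions in $U^{\alpha,\infty}_\ell(\mathbb R^d)$. Then*

$$\beta_*\big(U,L^p([0,1]^d)\big)\le\frac1p+\frac1d\cdot\frac{\alpha}{\alpha+\lfloor\ell^*/2\rfloor},$$

*where the last term is $0$ if $\ell^*=\infty$.*

### 2.4 Proof of Theorem 2.1

**Outline.** A method using $N$ samples misses, on average, at least half of any $2N$ disjoint bumps. Our bumps are multiples of the tent

$$\tau_{y,h}(x)=\sigma\big(h-|x-y|_1\big),$$

which has height $h$ and is nonzero exactly on the open ball of radius $h$ about $y$. Duplicating neurons raises the tent to the height permitted by (2.1).

**Details.** The first lemma is a form of Bakhvalov's averaging technique [1]. For the use of bounds that are convex in the number of samples, see [10, Lemma 1.5].

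**Lemma 2.2** (Counting). *Suppose that $0,g_1,\dots,g_{2N}\in U$, that the sets $\{g_j\ne0\}$ are pairwise disjoint, and that $\|g_j\|_V\ge\delta$ for all $j$. Then $e_N(U,V)\ge\delta/4$.*

*Proof.* Fix a method and an outcome $\omega$. At least $2N-\mathsf N(\omega)$ of the $g_j$ vanish at every sample point, and for these $A_\omega(g_j)=A_\omega(0)$. By the triangle inequality,

$$\sum_{j=1}^{2N}\Big(\|g_j-A_\omega(g_j)\|_V+\|0-A_\omega(0)\|_V\Big)\ \ge\ \delta\,\big(2N-\mathsf N(\omega)\big).$$

Take expectations. The left side becomes at most $4N$ times the error of the method, and the right side at least $\delta N$. ∎

The tent is a network of depth three:

$$\tau_{y,h}=Q\circ\sigma\circ P_{y,h},\qquad P_{y,h}(x)=(h,\ x-y,\ y-x),\qquad Q(v)=\sigma(v_0-v_1-\dots-v_{2d}).\tag{2.2}$$

The idea of amplifying a bump with wide layers is due to [8]. For the tent it takes the following form.

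**Lemma 2.3** (Duplication). *Let $L\ge3$ and $m\ge1$ be integers, let $k=\lfloor L/2\rfloor$, and let $y\in[0,1]^d$ and $h,\kappa\in(0,1]$. Then $\kappa m^k\tau_{y,h}$ is a network of depth $L$ with at most $(6d+L)m$ weights, all in $[-1,1]$.*

*Proof.* Take $T_1=\kappa P_{y,h}$, $T_2(v)=v_0-v_1-\dots-v_{2d}$ and $T_3=\dots=T_L=\mathrm{id}_{\mathbb R}$. This network computes $\kappa\tau_{y,h}$. It has at most $(4d+1)+(2d+1)+(L-2)=6d+L$ weights, all in $[-1,1]$.

For $j=1,\dots,k$, replace the block $T_{2j}\circ\sigma\circ T_{2j-1}$ by the sum of $m$ parallel copies,

$$\begin{pmatrix}T_{2j}&\cdots&T_{2j}\end{pmatrix}\circ\sigma\circ\begin{pmatrix}T_{2j-1}\\ \vdots\\ T_{2j-1}\end{pmatrix}=m\;T_{2j}\circ\sigma\circ T_{2j-1}.$$

The depth is unchanged, and each weight is repeated at most $m$ times. All maps after $T_1$ are positively homogeneous, so the output is multiplied by $m^k$. ∎

*Proof of Theorem 2.1.* Fix an integer $L$ with $3\le L\le\ell^*$ and put $k=\lfloor L/2\rfloor$. Fix an integer $C\ge6d+L$ with $\ell(C)\ge L$. Given $N$, set

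$$q=\big\lceil(2N)^{1/d}\big\rceil,\qquad m=\big\lceil(2q)^{1/(\alpha+k)}\big\rceil,\qquad h=m^{-(\alpha+k)},$$

so that $N^{-1/d}\lesssim h\le 1/(2q)$. Divide $[0,1]^d$ into $q^d\ge2N$ cubes of side $1/q$. For each center $y$, let

$$g_y=C^{-\alpha}m^k\,\tau_{y,h}.$$

By Lemma 2.3, $g_y\in\Sigma^\ell_{d,Cm}$. Also $\|g_y\|_\infty=(Cm)^{-\alpha}$, so (2.1) gives $g_y\in U^{\alpha,\infty}_\ell(\mathbb R^d)$. Each $g_y$ vanishes outside the interior of its own cube. By scaling,

$$\|g_y\|_{L^p([0,1]^d)}=C^{-\alpha}\,\|\tau_{0,1}\|_{L^p(\mathbb R^d)}\;h^{\frac dp+\frac{\alpha}{\alpha+k}}\ \gtrsim\ N^{-\frac1p-\frac1d\cdot\frac{\alpha}{\alpha+k}}.$$

Lemma 2.2 now gives $\beta_*\le\frac1p+\frac1d\cdot\frac{\alpha}{\alpha+k}$. Take $L=\ell^*$ if $\ell^*$ is finite, and let $L\to\infty$ otherwise. ∎

## 3. Extension to operator learning

Let $\mathcal X$ be a separable Banach space. The output space $\mathcal Y$ is either $\mathbb R$ or a Banach space of functions containing the constants. We identify real numbers with constant functions. Sections 2.1 and 2.2 and Lemma 2.2 apply as written to maps $\mathcal X\to\mathcal Y$.

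### 3.1 Inputs in infinite dimensions

Errors are measured in the Bochner space $L^p(\mu)$ for a Borel probability measure $\mu$ on $\mathcal X$, or in $C(\mathcal K)$ for a compact set $\mathcal K\subset\mathcal X$.

**Assumption 3.1** (for a given $d\in\mathbb N$). The measure $\mu$ is the law of $\xi+\zeta$ with $\xi$ and $\zeta$ independent. The vector $\zeta$ takes values in a $d$-dimensional subspace $Z\subset\mathcal X$ and has a Lebesgue density $\rho$ there.

The hypothesis of [6, Section 3.2] is the special case $\zeta=\sum_{j\le d}y_je_j$, imposed for every $d$ and with further conditions on $\rho$ and $\xi$. The hypothesis on $\mathcal K$ is unchanged.

**Assumption 3.2.** The compact set $\mathcal K$ is convex and lies in no finite-dimensional subspace.

### 3.2 Counting in infinite dimensions

**Definition 3.3.** A sequence $0\in\Sigma_1\subset\Sigma_2\subset\cdots$ of sets of operators **admits encoders** if the following holds. For every subspace $Z\subset\mathcal X$ of dimension $d\in\mathbb N$ and every closed ball $\mathcal B\subset\mathcal X$, there are a continuous map $\mathcal E:\mathcal X\to\mathbb R^d$, a bounded cube $J\supset\mathcal E(\mathcal B)$ and constants $c,\kappa_0>0$, $n_0\in\mathbb N$ such that

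- **(E1)** $|\mathcal E(u)-\mathcal E(u')|_1\ge c\,\|u-u'\|_{\mathcal X}$ whenever $u,u'\in\mathcal B$ and $u-u'\in Z$;
- **(E2)** $\kappa\,\tau_{z,h}\circ\mathcal E\in\Sigma_{n_0}$ for all $z\in J$, $h\in(0,1]$ and $\kappa\in(0,\kappa_0]$.

**Proposition 3.4.** *Suppose that $\Sigma$ admits encoders. Let $\alpha>0$, $p\in[1,\infty]$ and $\mathbf U=U^\alpha(\Sigma)$.*

1. *If $\mu$ satisfies Assumption 3.1 for some $d$, then $e_N(\mathbf U,L^p(\mu))\gtrsim N^{-1/p-1/d}$. If it does so for every $d$, then $\beta_*(\mathbf U,L^p(\mu))\le1/p$.*
2. *If $\mathcal K$ satisfies Assumption 3.2, then $\beta_*(\mathbf U,C(\mathcal K))=0$.*

*Proof.* (1) Choose $r$ so large that the event $S=\{\|\xi+\zeta\|_{\mathcal X}\le r,\ \rho(\zeta)\le r\}$ has probability at least $1/2$. Take the encoder for $Z$ and $\mathcal B=\{\|u\|_{\mathcal X}\le r\}$. For Borel sets $F\subset\mathbb R^d$, put

$$\nu(F)=\mathbb P\big(S\cap\{\mathcal E(\xi+\zeta)\in F\}\big)\le\mu(\mathcal E^{-1}F).$$

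Then $\nu(J)\ge1/2$. For fixed $\xi$, the values of $\zeta$ that contribute to $\nu(F)$ form a subset of $Z$ on which $\rho\le r$. By (E1), this subset has diameter at most $c^{-1}\operatorname{diam}F$. Fubini's theorem gives, uniformly in $F$,

$$\nu(F)\lesssim(\operatorname{diam}F)^d.$$

We can therefore take $h=c_1N^{-1/d}$, with a constant $c_1\in(0,1]$, so that any $2N$ balls of radius $2h$ have total $\nu$-mass at most $1/4$. Partition $J$ into $M\lesssim N$ Borel cells of diameter at most $h/2$.

Choose $z_1,\dots,z_{2N}\in J$ in turn. At step $j$, remove the balls of radius $2h$ about the earlier points. Mass at least $1/4$ remains, so some cell retains mass at least $1/(4M)$. Let $z_j$ be any remaining point of that cell.

The points are $2h$-separated, so the sets $\{\tau_{z_j,h}\ne0\}$ are disjoint. Moreover, $\tau_{z_j,h}\ge h/2$ on the cell of $z_j$. By (E2) and (2.1), the operators $G_j=\kappa\,\tau_{z_j,h}\circ\mathcal E$ lie in $\mathbf U$ for a small $\kappa>0$ independent of $N$. They satisfy

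$$\|G_j\|_{L^p(\mu)}\gtrsim h\,M^{-1/p}\gtrsim N^{-1/p-1/d}.$$

Lemma 2.2 gives the first claim. The second follows by letting $d\to\infty$.

(2) For every $d$, the set $\mathcal K$ contains a $d$-dimensional simplex. The uniform measure $\mu$ on it satisfies Assumption 3.1, with $\xi$ equal to a vertex. Since $\|\cdot\|_{L^\infty(\mu)}\le\|\cdot\|_{C(\mathcal K)}$, part (1) gives $\beta_*(\mathbf U,C(\mathcal K))\le1/d$. Let $d\to\infty$. The order $0$ is attained by the zero method. ∎

### 3.3 Deep Operator Networks (DeepONet)

**Architecture.** Fix functionals $\lambda_1,\lambda_2,\ldots\in\mathcal X^*$ that separate the points of $\mathcal X$. This holds if their span is dense, as is assumed in [6]. Let $\Sigma^\ell_{n,\mathrm{DON}}$ consist of the maps $\psi\circ(\lambda_1,\dots,\lambda_{d_0})$ with $d_0\le n$ and $\psi\in\Sigma^\ell_{d_0,n}$. The associated unit ball is $\mathbf U^{\alpha,\infty}_{\ell,\mathrm{DON}}$.

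**Theory-to-Practice Gap.** The next result contains both theorems of [6, Section 3.4].

**Theorem 3.5.** *Let $\alpha>0$, $p\in[1,\infty]$ and $\ell^*\ge3$. For every $\mu$ satisfying Assumption 3.1 for all $d$, and every $\mathcal K$ satisfying Assumption 3.2,*

$$\beta_*\big(\mathbf U^{\alpha,\infty}_{\ell,\mathrm{DON}},L^p(\mu)\big)\le\frac1p,\qquad\beta_*\big(\mathbf U^{\alpha,\infty}_{\ell,\mathrm{DON}},C(\mathcal K)\big)=0.$$

*Proof.* By Proposition 3.4, it suffices to find an encoder for given $Z$ and $\mathcal B$. The $\lambda_j$ separate the points of $Z$, so their restrictions span $Z^*$. Select a basis $\lambda_{j_1},\dots,\lambda_{j_d}$ and put $\mathcal E=(\lambda_{j_1},\dots,\lambda_{j_d})$. This map is linear, bounded and injective on $Z$, which gives $J$ and (E1).

By (2.2), $\kappa\tau_{z,h}=Q\circ\sigma\circ(\kappa P_{z,h})$ has depth three and at most $6d+3$ weights. For small $\kappa$ these lie in $[-1,1]$ for all $z\in J$ and $h\le1$. Unused functionals receive zero columns in the first layer. Hence (E2) holds for any $n_0\ge\max\{6d+3,j_1,\dots,j_d\}$ with $\ell(n_0)\ge3$. ∎

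### 3.4 Integral-kernel neural operators

**Architecture.** Let $D\subset\mathbb R^s$ be a bounded domain, and let $\mathcal X\subset L^\infty(D)$ with continuous inclusion. Write $\langle v\rangle=|D|^{-1}\int_Dv$. An **averaging neural operator** of depth $L$ maps $u$ to the function $x\mapsto Q(v_L(x))$, where

$$v_0(x)=R(u(x),x),\qquad v_j(x)=\sigma\big(W_jv_{j-1}(x)+b_j+\langle v_{j-1}\rangle\big),\quad j=1,\dots,L.$$

Here $R$ and $Q$ are networks of depth two. The weights of the operator are those of $R$ and $Q$, together with the nonzero entries of the matrices $W_j$ and vectors $b_j$. As noted in [6], this architecture is a special case of the Fourier neural operator.

Let $\Sigma^\ell_{n,\mathrm{NO}}$ consist of such operators $\mathcal X\to\mathcal Y$ of depth at most $\ell(n)$ with at most $n$ weights, all in $[-1,1]$. The associated unit ball is $\mathbf U^{\alpha,\infty}_{\ell,\mathrm{NO}}$.

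**Encoder Construction.** For affine $a$ and small $\varepsilon$, the averaged neuron $\langle\sigma(a+\varepsilon u)\rangle$ responds to changes in $u$ almost like an integral over the half-space $\{a>0\}$. Such integrals determine a function. This is the Cramér–Wold argument [4], familiar in network theory from [5], and we include its short proof.

**Lemma 3.6.** *For every $\ell$, the sequence $\Sigma^\ell_{n,\mathrm{NO}}$ admits encoders.*

*Proof.* Suppose that $v\in L^\infty(D)$ satisfies $\langle\mathbf 1_{\{a>0\}}v\rangle=0$ for every nonconstant affine $a:\mathbb R^s\to\mathbb R$. For $w\ne0$, the image of the signed measure $v\,dx$ under $x\mapsto w\cdot x$ then vanishes on all open half-lines, so it is zero. Thus $\int_De^{iw\cdot x}v(x)\,dx=0$, and $v=0$ by uniqueness of the Fourier transform.

Given $Z$ and $\mathcal B$, we can therefore choose nonconstant affine functions $a_1,\dots,a_d$ such that $Tv=(\langle\mathbf 1_{\{a_i>0\}}v\rangle)_{i=1}^d$ is injective on $Z$. Fix $\gamma>0$ with $|Tv|_1\ge2\gamma\|v\|_{L^\infty}$ on $Z$. After positive rescaling, the coefficients of the $a_i$ lie in $[-1,1]$. For $\varepsilon\in(0,1]$, define

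$$\mathcal E(u)=\big(\langle\sigma(a_i+\varepsilon u)\rangle\big)_{i=1}^d.$$

This map is Lipschitz, so $\mathcal E(\mathcal B)$ lies in a bounded cube $J$.

To prove (E1), let $B=\sup_{u\in\mathcal B}\|u\|_{L^\infty}$. For $u,u'\in\mathcal B$ we have, almost everywhere in $D$,

$$\big|\sigma(a_i+\varepsilon u)-\sigma(a_i+\varepsilon u')-\varepsilon\mathbf 1_{\{a_i>0\}}(u-u')\big|\le\varepsilon\,|u-u'|\,\mathbf 1_{\{|a_i|\le\varepsilon B\}}.\tag{3.1}$$

Indeed, outside the slab $\{|a_i|\le\varepsilon B\}$ both arguments of $\sigma$ have the sign of $a_i$, so the left side vanishes. Inside the slab, use that $\sigma(t)$ and $\sigma(t)-t$ are both $1$-Lipschitz.

Fix $\varepsilon$ so small that the volumes of the $d$ slabs within $D$ sum to at most $\gamma|D|$. Average (3.1) over $D$ and sum over $i$. If $u-u'\in Z$, this gives

$$|\mathcal E(u)-\mathcal E(u')|_1\ge\varepsilon\,|T(u-u')|_1-\varepsilon\gamma\|u-u'\|_{L^\infty}\ge\varepsilon\gamma\|u-u'\|_{L^\infty}.$$

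All norms on $Z$ are equivalent, so (E1) follows.

To prove (E2), take $L=1$, $W_1=0$, $b_1=0$, the network $Q$ of (2.2), and

$$R(\eta,x)=\kappa P_{z,h}\Big(\big(\sigma(a_i(x)+\varepsilon\eta)\big)_{i=1}^d\Big).$$

The affine map $P_{z,h}$ commutes with averaging. The output on input $u$ is therefore the constant

$$Q\big(\sigma(\kappa P_{z,h}(\mathcal E(u)))\big)=\kappa\,\tau_{z,h}(\mathcal E(u)).$$

There are at most $n_0=d(s+2)+6d+3$ weights. For small $\kappa$ they lie in $[-1,1]$ for all $z\in J$ and $h\le1$. ∎

**Theory-to-Practice Gap.** The next result contains both theorems of [6, Section 3.5].

**Theorem 3.7.** *Let $\alpha>0$ and $p\in[1,\infty]$. For every $\mu$ satisfying Assumption 3.1 for all $d$, and every $\mathcal K$ satisfying Assumption 3.2,*

$$\beta_*\big(\mathbf U^{\alpha,\infty}_{\ell,\mathrm{NO}},L^p(\mu)\big)\le\frac1p,\qquad\beta_*\big(\mathbf U^{\alpha,\infty}_{\ell,\mathrm{NO}},C(\mathcal K)\big)=0.$$

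*Proof.* Combine Lemma 3.6 with Proposition 3.4. ∎

## 4. Discussion and Conclusion

All five theorems of [6] follow from applying Lemma 2.2 to tents. Depth beyond three layers matters only for the finite-dimensional correction term, through Lemma 2.3. That term disappears as $d\to\infty$, which is why networks of fixed size suffice for operators.

The shorter argument also needs fewer hypotheses. The condition $\ell^*\ge4$ of [6] becomes $\ell^*\ge3$ for DeepONets and can be dropped for neural operators. The density $\rho$ need not be a product or be bounded below on a cube, and no bi-orthogonal functionals in $L^1(D)$ are required.

The proofs cover adaptive sampling as well. In Lemma 2.2, take the points that $A_\omega$ queries on the input $0$, and let $\mathsf N(\omega)$ be their number. Any $g_j$ that vanishes at these points produces the same queries and the same output.
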